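\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Tuning Limits for Multiple Artificial Potential Functions in Sparse Obstacle Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple artificial potential functions (MAPOFs) steer an unmanned aerial vehicle (UAV) around static obstacles by switching between attraction, avoidance and repulsion forces. The available tuning conditions ask for long dwell-times and give a bound that grows with the extent of the obstacle field. We determine how far they can be improved for a planar double integrator with unsaturated input, under the published switching function, in which repulsion overrides the dwell-time. Suppose that the attraction gain is below $\kappa\approx3.045$ times the squared damping gain, and that the dwell-times are below the rise time of the avoidance mode. Then one bound holds for all solutions in all sufficiently sparse fields, however short the dwell-times are. If either inequality is strictly reversed, there are arbitrarily sparse infinite fields with an unbounded, collision-free solution. Furthermore, if the avoidance mode is not underdamped and the repulsion is stiff enough, two obstacles with any prescribed minimum separation trap the UAV on an attracting periodic orbit for all sufficiently long dwell-times.
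\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} unmanned aerial vehicles (UAVs) often have to react to obstacles that they detect only at short range, and they carry little computing power. Artificial potential functions \cite{khatib} suit this setting, but they can cause deadlocks and oscillations \cite{koren}. Navigation functions remove spurious minima when the workspace is known \cite{rimon}. Hybrid feedback achieves global convergence by switching between several control laws \cite{sanfelice,berkane}, and has recently been developed for kinematic vehicles among any finite number of separated discs \cite{zhang}.

Archila, Vande Wouwer and Schiffer \cite{archila} proposed a particularly simple switched design for second-order dynamics, called multiple artificial potential functions (MAPOFs). It has since been tested outdoors \cite{outdoor}. The design uses an attraction with gain $k_\eta$, two avoidance forces with gain $k_g$, a repulsion with gain $k_\zeta$, a damping gain $k_d$, and two dwell-times $T_{D_1}\le T_{D_2}$. The tuning conditions in \cite{archila} are lower bounds on the dwell-times, from which boundedness of the trajectories is derived. The analysis is said to carry over to any number of separated obstacles, and conditions for asymptotic stability are left open.

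This approach follows the theory of slow switching \cite{morse} and its extension to systems with several equilibria \cite{alpcan,makarenkov,veer}. The resulting bounds grow with the distances between the equilibria, and hence with the extent of the obstacle field. They do not say whether a UAV can be handed from one obstacle to the next, farther and farther from its target. They also leave a special feature of MAPOFs unused: the equilibrium of an avoidance mode is created next to the current position of the UAV. We show that this feature leads to tuning conditions of a different kind.

Our setting is the planar model of \cite{archila} with unsaturated input and with the switching function of \cite[eq.~(11)]{archila}, in which repulsion overrides the dwell-time. The contributions are the following.
\begin{itemize}
\item Let $T_r(k_g)$ be the rise time of the avoidance mode, which is infinite if $4k_g\le k_d^2$. Under the conditions
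\begin{equation}
k_\eta<\kappa k_d^2,\qquad T_{D_2}<T_r(k_g),\qquad \kappa\approx3.045,
\label{eq:crit}
\end{equation}
we prove a bound that is uniform over all sufficiently sparse fields (Theorem~\ref{th:bound}). A UAV that starts from rest never exceeds its initial distance from the target by more than a constant, and it changes obstacle only finitely often.
\item We show that neither threshold can be raised (Theorem~\ref{th:escape}). If one inequality in \eqref{eq:crit} is strictly reversed, then for every prescribed spacing there is an infinite field with an unbounded, collision-free solution. For boundedness in sparse fields, the dwell-time therefore needs an upper bound and no lower bound. The cases of equality are not decided.
\item We show that long dwell-times do not ensure convergence either (Theorem~\ref{th:trap}). If $4k_g\le k_d^2$ and $k_\zeta$ is large enough for the prescribed spacing, two obstacles create an attracting periodic orbit for all sufficiently long dwell-times.
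\end{itemize}

Some ingredients are classical. The number $\kappa$ is the stability limit of a damped oscillator whose stiffness varies arbitrarily between zero and a given maximum. That problem goes back to Levin \cite{levin} and is solved by worst-case switching, see \cite{margaliot}. Our Lyapunov function adapts the construction of extremal norms \cite{barabanov}. Upper bounds on switching intervals are also known to matter for switched systems with a common equilibrium \cite{dellarossa}. To our knowledge, the rise-time threshold and the realization of both worst cases by static obstacles are new.

Section II formulates the problem and Section III recalls the control law. Section IV proves that \eqref{eq:crit} is sufficient, and Section V contains the counterexamples. Section VI evaluates the conditions for the gains of \cite{archila}, and Section VII concludes.

\section{PROBLEM FORMULATION}
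The position $\xi(t)\in\R^2$ of the UAV obeys
\begin{equation}
\ddot\xi=u,
\label{eq:plant}
\end{equation}
with no bound on $u$. The target is the origin and $\|\cdot\|$ is the Euclidean norm. We make the following assumptions.
\begin{itemize}
\item The obstacles form a finite or infinite set $Z\subset\R^2\setminus\{0\}$, called a \emph{field}.
\item The security radius $r_m>0$, the detection radius $r_d>r_m$ and the distance $r_g>r_m$ from an obstacle to its virtual positions are fixed.
\item The field is \emph{$D$-separated} for some $D>2r_d$. This means that distinct points of $Z\cup\{0\}$ are at least $D$ apart.
\end{itemize}
We ask for which tunings there is a spacing $D$ such that all solutions are bounded in all $D$-separated fields.

\section{THE MAPOF CONTROL LAW}
\subsection{State space partition}
The \emph{security disc} of $\zeta\in Z$, or region 4, is the set $\|\xi-\zeta\|<r_m$. The \emph{shadow} of $\zeta$ consists of the points with
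\[
r_m\le\|\xi-\zeta\|<r_d,\qquad \langle\xi-\zeta,\zeta\rangle>0,\qquad \angle(\xi,\zeta)<\arctan(r_m/\|\zeta\|).
\]
The ray from the target through $\zeta$ cuts the shadow into regions 2 and 3, and is assigned to either of them. Disc and shadow form the \emph{zone} of $\zeta$. Region 1 is the complement of all zones. Thus the rear half $\langle\xi-\zeta,\zeta\rangle>0$ of the security circle lies in the shadow, and the front half lies in region 1.

\subsection{Forces}
The virtual positions $g_2,g_3$ lie at distance $r_g$ from $\zeta$ on the perpendicular to the ray, each on the side of its region. The control is $u=F_\sigma-k_d\dot\xi$, where
\begin{equation}
F_1=-k_\eta\xi,\qquad F_i=k_g(g_i-\xi)\ \ (i=2,3),\qquad F_4=k_\zeta(\xi-\zeta),
\label{eq:forces}
\end{equation}
and all gains are positive. We call mode 1 attraction, modes 2 and 3 avoidance, and mode 4 repulsion. A mode includes its obstacle, so the center of a force does not move between switches.

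\subsection{Switching function}
Let $0<T_{D_1}\le T_{D_2}$. The mode $\sigma$ is selected as follows.
\begin{itemize}
\item[(S1)] Repulsion is active exactly while the UAV is in a security disc. This rule interrupts any hold.
\item[(S2)] On leaving a disc, the UAV adopts the mode of the region that it enters and holds it for the time $T_{D_2}$.
\item[(S3)] Once a hold has expired, the mode of the current region is adopted as soon as it differs from the active one, and is held for $T_{D_1}$. The initial mode is that of the initial position and is also held for $T_{D_1}$.
\end{itemize}
A \emph{solution} is a $C^1$ curve that obeys \eqref{eq:plant}, \eqref{eq:forces} and (S1)--(S3), with finitely many switches on each compact part of its time domain.

\textbf{Remark 1.} We follow the arXiv version of \cite{archila} and take the regions from its verbal description. Rule (S1) is prescribed by eq.~(11), Table~I and Corollary~1 there. Other passages of \cite{archila}, and its estimates, let a hold postpone the repulsion. Theorem~\ref{th:bound} and its proof also apply to that variant. Theorems~\ref{th:escape} and~\ref{th:trap} use (S1), and we do not claim them for the variant.

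\section{TUNING CONDITIONS FOR BOUNDEDNESS}
\subsection{Preliminary observations}
For $k>0$, let $\phi_k$ and $\psi_k$ solve $\ddot x+k_d\dot x+kx=0$ with $(x,\dot x)(0)=(0,1)$ and $(1,0)$, respectively. The \emph{rise time} $T_r(k)$ is the first zero of $\psi_k$. It is infinite if $4k\le k_d^2$, and otherwise
\begin{equation}
T_r(k)=\frac{\pi-\arctan(2\omega/k_d)}{\omega},\qquad \omega=\sqrt{k-k_d^2/4}.
\label{eq:rise}
\end{equation}
Except in the statements of theorems and in Section VI, we rescale time so that $k_d=1$. This divides the other gains by $k_d^2$. Then
\[
\psi_k=\phi_k+\dot\phi_k,\qquad \dot\psi_k=-k\phi_k .
\]
For $4k>1$, the speed at the rise time is
\[
\gamma(k)=|\dot\psi_k(T_r(k))|=\sqrt{k}\,e^{-T_r(k)/2}.
\]
It increases strictly from $0$ to $\infty$. We define $\kappa$ by $\gamma(\kappa)=1$, that is,
\[
\sqrt{\kappa-1/4}\,\ln\kappa=\pi-\arctan\sqrt{4\kappa-1},\qquad \kappa\approx3.045 .
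\]

\begin{lemma}
\label{lem:osc}
For all $k>0$ and $t>0$, we have $|\phi_k(t)|+|\dot\phi_k(t)|<1$.
\end{lemma}
\begin{IEEEproof}
Let $t_m$ be the first zero of $\dot\phi_k$ and put $m=\phi_k(t_m)=\psi_k(t_m)$. On $(0,t_m]$ the sum equals $\psi_k<1$. The function $\psi_k^2+k\phi_k^2$ has derivative $-2k\phi_k^2$, so $(1+k)m^2<1$. For $t\ge t_m$ the energy satisfies $k\phi_k^2+\dot\phi_k^2\le km^2$. The Cauchy--Schwarz inequality gives $(|\phi_k|+|\dot\phi_k|)^2\le(1+1/k)km^2<1$.
\end{IEEEproof}

From now on $\phi,\psi,t_m$ refer to $k=k_g$, and $\phi_\eta,\psi_\eta$ refer to $k=k_\eta$. Put $T=\infty$ if $4k_g\le1$, and $T=T_{D_2}$ otherwise. Under \eqref{eq:crit} there is $c_0>0$ such that, for all finite $t\in(0,T]$,
\begin{equation}
\phi>0,\qquad \psi\ge c_0\phi,\qquad \phi\ge c_0\min\{t,1\}|\dot\phi| .
\label{eq:ratio}
\end{equation}
For finite $T$ this follows by continuity, since $T<T_r(k_g)<\pi/\omega$ and $\phi(t)\sim t$ near $0$. For $4k_g\le1$, let $b=\sqrt{1/4-k_g}$. Then $\dot\phi/\phi=b\coth(bt)-1/2$, read as $1/t-1/2$ if $b=0$. This lies in $[-1/2,1/t]$, which gives \eqref{eq:ratio}.

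\subsection{A common norm}
An avoidance mode starts close to its own center. Up to a bounded error, it therefore acts on each coordinate by the map $(x,v)\mapsto(x+\phi(t)v,\dot\phi(t)v)$. The next lemma gives a norm that decreases under these maps and under attraction, in proportion to the displacement.

\begin{lemma}
\label{lem:norm}
Suppose \eqref{eq:crit} holds. There are $\eps\in(0,1)$ and a norm $N$ on $\R^2$ with the following properties, where $\lambda=1+\eps$.
\begin{itemize}
\item[(a)] $|x|\le N(x,v)\le|x|+\lambda|v|$.
\item[(b)] If $\ddot x+\dot x+k_\eta x=0$, then $N(x(t),\dot x(t))+\eps|x(t)-x(0)|\le N(x(0),\dot x(0))$ for $t\ge0$.
\item[(c)] $N(x+\phi(t)v,\dot\phi(t)v)+\eps\phi(t)|v|\le N(x,v)$ for finite $t\in(0,T]$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $H(x,v)=\max\{|x|,|x+\lambda v|\}$ and
\begin{equation}
N(x_0,v_0)=\sup_{t\ge0}\Big[H(x(t),\dot x(t))+\eps\int_0^t|\dot x|\,ds\Big],
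\label{eq:N}
\end{equation}
where $x$ solves the equation in (b) from $(x_0,v_0)$. This is a norm, it satisfies $N\ge H$, and (b) holds by construction.

For (a) it suffices to prove $N(1,0)\le1$ and $N(0,1)\le\lambda$. Choose $t_0>0$ such that $\dot\phi_\eta\ge0$ and $\psi_\eta+2\dot\psi_\eta\ge0$ on $[0,t_0]$. On this interval, the brackets in \eqref{eq:N} for the two initial states are
\[
\psi_\eta+\eps(1-\psi_\eta)\le1,\qquad \phi_\eta+\lambda\dot\phi_\eta+\eps\phi_\eta=\lambda\psi_\eta\le\lambda .
\]
On $[t_0,\infty)$ both brackets are at most $\max\{|\phi_\eta|,|\psi_\eta|,|\psi_\eta+\dot\psi_\eta|\}+O(\eps)$, uniformly in $t$. The three functions tend to zero. The first two have supremum below $1$ by Lemma~\ref{lem:osc}. The function $\psi_\eta+\dot\psi_\eta$ lies in $[0,1)$ at $t_0$ and has derivative $-k_\eta\psi_\eta$. Its critical values, if any, are thus values of $\dot\psi_\eta$ at zeros of $\psi_\eta$. Since the energy decreases, their modulus is at most $\gamma(k_\eta)<1$. Hence (a) holds for small $\eps$. We also require $2\eps\le c_0$.

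For (c), note that convexity of $s\mapsto|x+sv|$ gives
\begin{equation}
|x+sv|+\rho|v|=\max_\pm|x+(s\pm\rho)v|\le H(x,v)
\quad\text{if }0\le\rho\le s,\ s+\rho\le\lambda .
\label{eq:conv}
\end{equation}
Write $a=\phi(t)$ and $b=\dot\phi(t)$. Lemma~\ref{lem:osc} and \eqref{eq:ratio} give $a+|b|<1$ and $a+b\ge2\eps a>0$. If $b\ge0$, put $s=a/(1-b)\in(0,1)$. By \eqref{eq:conv} with $\rho=\eps s$,
\[
N(x+av,bv)\le bN(x,v)+(1-b)|x+sv|\le N(x,v)-\eps a|v| .
\]
If $b<0$, then by (a) the left side of (c) is at most $|x+av|+\rho|v|$ with $\rho=\lambda|b|+\eps a$. Here $a+\rho=\lambda(a+|b|)\le\lambda$ and $a-\rho=\lambda(a+b)-2\eps a\ge0$. So \eqref{eq:conv} applies again.
\end{IEEEproof}

\subsection{Tuning criterion}
List in order the obstacles of all avoidance and repulsion modes started before time $t$. Let $m(t)$ be the number of \emph{changes}, that is, of consecutive entries that differ.

\begin{theorem}
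\label{th:bound}
Suppose that $k_\eta<\kappa k_d^2$ and $T_{D_2}<T_r(k_g)$, and let $k_\zeta>0$ be arbitrary. There are $D_0,c,C>0$ such that, in every $D$-separated field with $D\ge D_0$, every solution has bounded velocity and satisfies
\begin{equation}
\|\xi(t)\|+cD\,m(t)\le\|\xi(0)\|+\frac{2}{k_d}\|\dot\xi(0)\|+C .
\label{eq:main}
\end{equation}
The constants depend only on the gains, the radii and $T_{D_2}$. If $4k_g\le k_d^2$, they do not depend on $T_{D_2}$.
\end{theorem}
\begin{IEEEproof}
With $e_\theta=(\cos\theta,\sin\theta)$, define the norm
\[
V(\xi,v)=\frac14\int_0^{2\pi}N(\langle e_\theta,\xi\rangle,\langle e_\theta,v\rangle)\,d\theta .
\]
Since $\frac14\int_0^{2\pi}|\langle e_\theta,\xi\rangle|\,d\theta=\|\xi\|$, Lemma~\ref{lem:norm} holds for $V$ with Euclidean norms in place of absolute values. Cut $[0,t]$ at the switching instants into \emph{steps}. Call a step \emph{regular} if $V$ decreases over it by at least $\eps/2$ times the distance between its endpoints. Attraction steps are regular by (b).

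We first show that there is $C_2\ge r_d$ such that every irregular step, with obstacle $\zeta$, ends in a state with
\begin{equation}
\|\xi-\zeta\|+\lambda\|\dot\xi\|\le C_2 .
\label{eq:local}
\end{equation}
Let an avoidance or repulsion step start at $(\xi_0,v_0)$ and last for a time $s$. Then $\|\xi_0-\zeta\|\le r_d$. Its force differs from $k_g(\xi_0-\xi)$ by at most $k_g(r_g+r_d)$ in avoidance, and by at most $(k_\zeta+2k_g)r_m$ in repulsion. As $\phi$ and $\dot\phi$ are bounded and integrable, variation of constants gives
\begin{equation}
\xi(s)=\xi_0+\phi(s)v_0+e(s),\qquad \|e(s)\|+\lambda\|\dot e(s)\|\le C_1\min\{s,1\}.
\label{eq:voc}
\end{equation}
There are three cases.
\begin{itemize}
\item Let $s\le T$ and $\eps\phi(s)\|v_0\|\ge4C_1\min\{s,1\}$. By (c), the increment of $V$ plus $\frac\eps2\|\xi(s)-\xi_0\|$ is at most $-\frac\eps2\phi(s)\|v_0\|+\frac32C_1\min\{s,1\}\le0$. The step is regular.
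\item Let $s\le T$ and $\eps\phi(s)\|v_0\|<4C_1\min\{s,1\}$. By \eqref{eq:ratio}, both $\phi(s)\|v_0\|$ and $|\dot\phi(s)|\|v_0\|$ are bounded by constants. So \eqref{eq:voc} gives \eqref{eq:local}.
\item Let $s>T$. The mode is still active after any hold has expired, so $\|\xi(T)-\zeta\|\le r_d$. Hence $\phi(T)\|v_0\|\le2r_d+C_1$, and \eqref{eq:voc} again gives \eqref{eq:local}.
\end{itemize}

Set $D_0=12C_2/\eps$. Consider two successive irregular steps, with obstacles $\zeta$ and $\zeta'$, and with $j$ changes from the first to the second. The first ends within $C_2$ of $\zeta$, and every avoidance or repulsion step starts within $C_2$ of its obstacle. The regular steps in between therefore have total displacement at least $j(D-2C_2)$. Evaluating $V$ at the start of the second irregular step gives
\[
\|\zeta'\|-C_2\le\|\zeta\|+C_2-\tfrac\eps2\,j(D-2C_2).
\]
If $j\ge1$, the choice of $D_0$ yields
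\begin{equation}
\|\zeta'\|\le\|\zeta\|-\tfrac\eps4\,jD .
\label{eq:descent}
\end{equation}
If $j=0$, then $\zeta'=\zeta$ and \eqref{eq:descent} is trivial. Repeated switching at one obstacle thus accumulates no error.

In the same way, the obstacle of the first irregular step satisfies $\|\zeta\|\le V(0)+C_2-\frac\eps4jD$, where $j$ counts the changes up to that step. For the last irregular step, $V(t)\le\|\zeta\|+C_2-\frac\eps4jD$, where $j$ counts the later changes. Summing gives
\[
V(t)+\tfrac\eps4D\,m(t)\le V(0)+2C_2 ,
\]
and this also holds if all steps are regular. Since $V$ is a norm that satisfies (a), the theorem follows. The dwell-times entered only through $T$.
\end{IEEEproof}

\section{SHARPNESS OF THE TUNING CONDITIONS}
During avoidance the target exerts no force. A chain of obstacles can therefore let a UAV with speed $v$ coast a distance of almost $v$ in the outward direction. This can be exploited in two ways. If $k_\eta>\kappa$, a UAV released at distance $L$ crosses the target with speed $\gamma(k_\eta)L>L$. If $T_{D_2}>T_r(k_g)$, an avoidance force can catch an approaching UAV and throw it back so that it coasts past the point of capture. The main difficulty is that the obstacles are static, so each must be met at the intended time and at no other.

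Throughout this section, $r=r_m$, $\Delta=r_g-r_m$ and $\nu=k_g\Delta$.

\subsection{Plans and their realization}
A \emph{frame} consists of positively oriented orthonormal coordinates $(x,y)$ centered at the target, and a length $L$. Its scaled coordinates are $X=x/L$ and $Y=y$. An attraction or avoidance mode with gain $k$ and center $(X_c,Y_c)$ reads
\begin{equation}
\ddot X+\dot X=k(X_c-X),\qquad \ddot Y+\dot Y=k(Y_c-Y).
\label{eq:scaled}
\end{equation}
Let an obstacle have scaled position $(X_\zeta,Y_\zeta)$ with $X_\zeta\ne0$. As $L\to\infty$, its virtual positions tend to $(X_\zeta,Y_\zeta\pm r_g)$. Its zone tends to the segment $\{X_\zeta\}\times[Y_\zeta-r,Y_\zeta+r]$, which we call a \emph{gate}.

A \emph{plan} is a $C^1$ curve on a compact time interval that starts in attraction from $(X,\dot X,Y,\dot Y)=(1,0,0,p)$. It obeys \eqref{eq:scaled} and changes mode at finitely many instants, with distinct values of $X$. Each of these instants carries a gate of one of three types. Here $J=X\dot Y-Y\dot X$.
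\begin{itemize}
\item A \emph{push gate} with sign $\pm$ and depth $\delta\in(0,r)$ requires $X\dot X>0$. Its midpoint is $(X,Y\mp(r-\delta))$. It starts avoidance with center $(X,Y\pm(\Delta+\delta))$.
\item A \emph{catch gate} requires $X>0>\dot X$ and $J>r|\dot X|$. Its midpoint is $(X,Y-r)$. It starts avoidance with center $(X,Y+\Delta)$.
\item A \emph{release gate} requires $X\dot X>0$ and $J>0$. Its midpoint is $(X,Y-r\sgn X)$. It starts attraction.
\end{itemize}
A plan is \emph{admissible} if it meets each gate only at the instant of that gate, every avoidance piece lasts less than $T_{D_2}$, and a catch gate occurs only as the first gate and before time $T_{D_1}/2$. When we vary $p$, we keep the instants, types, signs and depths fixed. Then $X$ is unchanged, and $(Y,\dot Y)$ varies continuously.

\begin{lemma}
\label{lem:real}
Let a plan be admissible for all $p$ in a compact interval, with depths at most $\delta_0$. Start the UAV at $\xi=(L,0)$, $\dot\xi=(0,p)$, in an attraction hold with at least $T_{D_1}/2$ remaining. For large $L$, one obstacle per gate can be placed so that the scaled state is within $o(1)$ of the plan and the scaled obstacles are within $o(1)$ of the midpoints. The UAV enters each security disc once and keeps a distance of at least $r-\delta_0-o(1)$ from the obstacles. Here $o(1)\to0$ as $L\to\infty$, uniformly in $p$.
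\end{lemma}
\begin{IEEEproof}
We place the obstacles in order. Let $t_i$ be the instant of the next gate, and continue the solution as if there were no further obstacle. By continuous dependence it is within $o(1)$ of the plan up to $t_i$. Near $t_i$ we have $|\dot x|\ge cL$ for some $c>0$. The scaled accelerations are bounded in every mode, so $\|\ddot\xi\|=O(L)$. While the UAV is within $r_d$ of a new obstacle $\zeta$ placed near $\xi(t_i)$,
\begin{equation}
\tfrac{d^2}{dt^2}\|\xi-\zeta\|^2=2\|\dot\xi\|^2+2\langle\xi-\zeta,\ddot\xi\rangle\ge c^2L^2 .
\label{eq:convex}
\end{equation}
The passage takes a time $O(1/L)$, alters the scaled state by $O(1/L)$, and contains at most one visit to the disc.

For a push gate, put $\zeta=\xi(t_i)\mp(0,r-\delta)$. Relative to $\zeta$, the path tends to an outward line parallel to the $x$-axis at distance $r-\delta$. It enters the disc through the front half and leaves through the rear half on the side $\pm$. Rule (S2) starts the required mode.

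For the other gates we may assume $X>0$, after a rotation by $\pi$. Let $\mathbf n$ be the unit normal to $\dot\xi(t_i)$ with positive $y$-component, and put $\zeta=\xi(t_i)-(r-\delta')\mathbf n$ with $0<\delta'\le1/L$. The UAV enters the disc. For fixed $L$ and $\delta'\to0$, its normal speed at entry tends to zero. By \eqref{eq:convex}, so does the time spent inside. The outer normal at the exit point therefore tends to $\mathbf n$. Moreover,
\[
\langle\mathbf n,\zeta\rangle=\sgn(\dot x)\frac{y\dot x-x\dot y}{\|\dot\xi\|}-r+\delta'=-\frac{J}{\dot X}-r+o(1).
\]
This is positive for a catch gate and negative for a release gate. For small $\delta'$ the exit lies on the rear or the front half, respectively, and (S2) starts the required mode.

Away from $t_i$ the plan keeps a positive distance from the gate. So the zone of $\zeta$ is met only during this passage. No avoidance hold expires, and the shadow of a catch obstacle is reached during the initial hold. Hence there are no other switches.
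\end{IEEEproof}

By \emph{coasting} we mean a run of push gates at time intervals $h$, with depths at most $h^2$. After a gate at $t_i$, with $\phi$ evaluated at $t-t_i$,
\[
X=X(t_i)+\phi\dot X(t_i),\qquad \dot Y=\dot\phi\,\dot Y(t_i)\pm k_g(\Delta+\delta)\phi .
\]
For small $h$, the velocity $\dot X$ therefore keeps its sign. By Lemma~\ref{lem:osc}, $|\dot Y|$ never exceeds the larger of $2\nu$ and its initial value. It follows that
\begin{equation}
\ddot X+\dot X=O(h)\dot X,\qquad \ddot Y+\dot Y=\pm\nu+O(h),
\label{eq:coast}
\end{equation}
where the sign is that of the latest gate.

\subsection{Gaining distance from the target}
\begin{lemma}
\label{lem:lift}
Suppose that $k_\eta>\kappa$ or $T_{D_2}>T_r(k_g)$, and let $\delta_0>0$. There are an admissible plan with $p=\nu$ and depths at most $\delta_0$, and a number $\beta\in(0,1/4)$, such that:
\begin{itemize}
\item[(i)] at the final time, $X\dot X>0$ and $|X|$ is larger than at all earlier times;
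\item[(ii)] no gate has $|X|\le2\beta$ or $X\in[1-\beta,1]$;
\item[(iii)] $Y>0$ at all positive times at which $X\in[1-\beta,1]$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Before the first gate, $X=\psi_\eta$ and $Y=\nu\phi_\eta$.

Let $k_\eta>\kappa$. Then $X$ decreases to $0$ with $Y>0$, and at $X=0$ we have $X+\dot X=-\gamma(k_\eta)<-1$. For small $\beta$, we still have $X+\dot X<-1$ at $X=-3\beta$. Start coasting there. By \eqref{eq:coast}, $X$ falls below $-1$ if $h$ is small. Since $X$ is strictly monotone, all claims follow.

Now let $T_{D_2}>T_r(k_g)$. We proceed in four steps.

\emph{Step 1: the catch.} Place a catch gate at a small time $s$, to be chosen last, with state $(X_s,\dot X_s,Y_s,\dot Y_s)$. Define coordinates $(U,E)$ by
\[
X=X_s+\dot X_sU,\qquad Y=Y_s+\dot Y_sU+E .
\]
This affine change preserves the form of the avoidance equations and of push gates. For $X>0$, outward motion means $\dot U<0$. The rest of the construction in $(U,E)$ does not depend on $s$.

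With time counted from the catch, $U=\phi$ and $E=\Delta(1-\psi)$. The \emph{descent} $0\le t\le t_m$ is the graph $E=f(U)$ of a continuous function with $f(0)=0$ and $0\le f<\Delta$. Keep this mode until a time $t_1<T_{D_2}$ slightly larger than $T_r(k_g)$, and put $w=-\psi(t_1)>0$. At $t_1$,
\[
U=\phi(t_1)>0,\qquad U+\dot U=-w,\qquad E>\Delta>f(U).
\]

\emph{Step 2: coasting next to the descent.} Coast from $t_1$ on. Give each gate the sign $-\sgn(E-f(U))$ and a depth smaller than $|E-f(U)|$. The gate then misses the descent. At the next gate, $U$ does not depend on this depth, whereas $E$ is a nonconstant affine function of it. So we can keep $E\ne f(U)$ at all gates.

Shift time so that the limit $h\to0$ of \eqref{eq:coast} is $U=w(e^{-t}-1)$. Coasting then starts at $t=-\ln(1+\phi(t_1)/w)$, which tends to $-\infty$ as $t_1\downarrow T_r(k_g)$. Fix $t_0>0$ with $1-e^{-2t_0}<\phi(t_m)$, and coast until $t=-t_0$. Take a sequence $w\to0$, and let $h\to0$ so fast that $U$ and $\dot U$ differ from the limit curve and its derivative by $o(w)$.

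We claim that, along a subsequence, $(E,\dot E)\to0$ uniformly on $[-2t_0,-t_0]$. As noted before \eqref{eq:coast}, $|\dot E|\le B$ for a constant $B$. For small $h$, the sum $E+\dot E$ decreases while $E>2\Delta$ and increases while $E<-\Delta$. Hence $|E|\le2\Delta+2B$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^1$ on $(-\infty,-t_0]$. The limit, again called $E$, is bounded and has a bounded Lipschitz derivative. Since $f(U)\to0$ on compact time intervals, it solves the classical relay equation (cf.\ \cite{anosov})
\[
\ddot E+\dot E=-\nu\sgn E
\]
wherever $E\neq0$. With $\sgn0=0$ this holds almost everywhere, because $\dot E=\ddot E=0$ almost everywhere on $\{E=0\}$. Thus
\[
W=\tfrac12\dot E^2+\tfrac12(E+\dot E)^2+2\nu|E|
\quad\text{satisfies}\quad \dot W=-\dot E^2-\nu|E| .
\]
As $E$ is bounded, $\dot W\le-cW$ for some $c>0$. As $W$ is bounded on $(-\infty,-t_0]$, it vanishes. This proves the claim.

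\emph{Step 3: passing the catch gate.} Far along the subsequence, some gate in $[-2t_0,-t_0]$ has sign $+$. Otherwise $E+\dot E$ would decrease by $\nu t_0+o(1)$ on this interval. Delete all later gates. At the chosen gate, with instant $t$, we have $U/|\dot U|=1-e^{t}+o(1)$. Its mode therefore reaches $U=0$ after a time $t'$ with $\phi(t')=U/|\dot U|$, and $t'$ stays in a compact subset of $(0,t_m)$. At that moment $\dot U<0$ and
\[
E=\Delta(1-\psi(t'))+o(1)>0 .
\]
The curve thus misses the catch gate $\{U=0,\ -2r\le E\le0\}$. Also $t'<t_m<T_{D_2}$.

Fix such $w$ and $h$, with $h^2\le\delta_0$. Continue the last mode to $U=-u_0$ and end the plan there. Choose $u_0>0$ so small that this mode lasts less than $t_m$ and that $E>0$ on the ascent for $|U|\le u_0$. The whole ascent is strictly monotone in $U$.

\emph{Step 4: the choice of $s$.} As $s\to0$,
\[
X_s=1-\tfrac12k_\eta s^2+O(s^3),\qquad \dot X_s=-k_\eta s+O(s^2),\qquad Y_s=O(s),\qquad \dot Y_s\to\nu ,
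\]
and $J=\nu e^{-s}$. For small $s$ the catch gate is permitted, and $X>1/2$ throughout. The push gates have $X<X_s$, so the initial attraction piece misses them. The plan is therefore admissible. The level $X=1$ corresponds to $U=-s/2+O(s^2)>-u_0$, which gives (i). On the ascent through $X_s\le X\le1$ we have $Y=E+O(s)>0$. So (ii) and (iii) hold with $\beta=(1-X_s)/2$.
\end{IEEEproof}

\subsection{An unbounded solution}
\begin{theorem}
\label{th:escape}
Suppose that $k_\eta>\kappa k_d^2$ or $T_{D_2}>T_r(k_g)$, and let the other parameters be arbitrary. For every $D>2r_d$ and $\mu<r_m$, there are an infinite $D$-separated field and a solution on $[0,\infty)$ that keeps a distance of at least $\mu$ from all obstacles and satisfies
\[
\limsup_{t\to\infty}\frac1t\ln\|\xi(t)\|>0 .
\]
From the same initial state, finite subsets of this field produce arbitrarily large excursions.
\end{theorem}
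\begin{IEEEproof}
We extend the plan of Lemma~\ref{lem:lift} by a long sideways drift, which carries the UAV away from the obstacles already used, and then repeat.

\emph{Step 1: one stage.} Take $\delta_0=(r-\mu)/2$ and call the plan of Lemma~\ref{lem:lift} the \emph{lift}. It remains admissible, with (i)--(iii), for $p$ in a compact interval $I\subset(0,\infty)$ with $\nu$ in its interior. If its final $X$ is negative, we describe what follows in coordinates rotated by $\pi$.

Append a coasting run of duration $\tau$ with all signs $+$, whose last avoidance piece ends at a release gate. Then follow attraction until $\dot X=0$. We call the resulting plan a \emph{stage}. We choose $\tau$ large and then $h$ small. The $O$-constants in this step do not depend on $\tau$ or $p$.

Count time from the end of the lift. In the limit $h\to0$, \eqref{eq:coast} and (i) give
\[
X=G-Ae^{-t},\qquad \dot Y=\nu+O(e^{-t}),\qquad Y=\nu t+O(1),
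\]
with $A>0$ and $G-A>1$. On $[\tau/2,\tau]$ we have $J=G\nu+O(\tau e^{-\tau/2})>0$, so the release gate is permitted. In the final attraction piece $\ddot X\le-k_\eta$ and $\dot J=-J$. This piece lasts a time $O(e^{-\tau})$ and keeps $J>0$. The stage is admissible by (i), since $X$ increases strictly after the lift. It ends in a state $(X_f,0,Y_f,p_f)$ with
\[
X_f=G+O(e^{-\tau})>1,\qquad p_f=\nu+O(\tau e^{-\tau})\in\operatorname{int}I,\qquad \Sigma:=\frac{Y_f}{X_f}=\frac{\nu\tau}{G}+O(1).
\]
Call the part $t\ge\tau/2$, with its gates, the \emph{tail}, and call the rest the \emph{head}. Put $X'=X/X_f$ and $Y'=Y-\Sigma X$. For large $\tau$ and small $h$, the following hold.
\begin{itemize}
\item[(A)] There is $K$, independent of $\tau$, such that all points of the stage and its gates satisfy $|Y|\le K-1$, or else $X>1$ and $Y>0$.
\item[(B)] The tail lies in $1-\beta/2\le X'\le1$, $Y'\le0$. Its gates lie in $Y'<0$.
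\item[(C)] Points of the head with $|X|\ge\beta$ satisfy $Y'\sgn X<-(K+D+1)$. Also $\Sigma/2>K+D+1$.
\end{itemize}
Property (A) follows from $Y=\nu t+O(1)$. For (B), the ratio $Y/X$ increases to $\Sigma$ along the tail at the rate $J/X^2$, which has a positive lower bound. A push gate extends at most $h^2$ above the curve and occurs at least $h$ before the end. The release gate does not extend above the curve and occurs strictly before the end. For (C), the lift satisfies $Y'\sgn X\le O(1)-\beta\Sigma$ where $|X|\ge\beta$. The rest of the head satisfies $X>1$ and $Y/X\le\Sigma/2+O(1)$.

\emph{Step 2: iteration.} Start with $p=\nu$ and a large length $L_0$. Realize stage $n$ in frame $n$ by Lemma~\ref{lem:real}, ignoring the obstacles of other stages. Stop when $\langle\xi,\dot\xi\rangle=L_n^2X\dot X+Y\dot Y$ first vanishes after the release. This happens within a time $o(1)$ of the end of the plan. Let the positive $x$-axis of frame $n+1$ pass through the UAV, and let $L_{n+1}$ be its distance from the target.

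Then $L_{n+1}=(X_f+o(1))L_n$ and the velocity is $(0,p_f+o(1))$, with second component in $I$. More than $T_{D_1}/2$ of the attraction hold remains. Modulo $\pi$, the frame turns counterclockwise by $(\Sigma+o(1))/L_n$, so the new scaled coordinates are $(X',Y')+o(1)$. For large $L_0$ the construction can be repeated indefinitely. The lengths $L_n$ grow geometrically, all errors are uniformly small, and the sum of the turning angles is $O(1/L_0)$.

\emph{Step 3: the stages do not interfere.} Within one stage the gates have distinct nonzero abscissae, so their obstacles are $D$-separated. Let $j<n$. By (A), the path and the zones of stage $n$ lie in the set
\[
\mathcal Q_n=\{|y|\le K\}\cup\{xy\ge0\}
\]
of frame $n$. The points of the path and the zones of stage $j$ are of three kinds.
\begin{itemize}
\item Points with $|X|<\beta$ in frame $j$. By (ii) they belong to no zone. They lie within $\beta L_j+K$ of the target, whereas the zones of stage $n$ lie beyond $2\beta L_n$.
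\item Points of the tail, when $j=n-1$. By (B) and (ii), their distance from the zones of stage $n$ is of order $L_n$. By (B) and (iii), the plan of stage $n$ misses the gates of this tail. The distance between them has a positive lower bound by compactness of $I$. So the path of stage $n$ misses the corresponding zones.
\item All other points. By (C), those of the head satisfy $xy<0$ and $|y|>K+D$ in frame $j+1$. Those of the tail, for $j\le n-2$, satisfy the same in frame $j+2$, because $Y'-\Sigma X'\le-\Sigma/2$. Further small counterclockwise turns of the frame only increase $|y|$. These points also have $|x|>D$, so their distance from $\mathcal Q_n$ exceeds $D$.
\end{itemize}
The union of all obstacles is therefore $D$-separated, and no stage meets a zone of another stage. The concatenated path is a solution in this field, with clearance at least $\mu$. The durations of the stages are bounded above and below by positive constants, so $L_n$ grows exponentially in time. Keeping only the obstacles of the first $n$ stages gives the last claim.
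\end{IEEEproof}

\begin{corollary}
Suppose that neither relation in \eqref{eq:crit} is an equality. Then there is a spacing $D$ such that all solutions in all $D$-separated fields are bounded if and only if \eqref{eq:crit} holds. In particular, if the avoidance mode is underdamped, no lower bound on the dwell-times ensures this property.
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:bound} and~\ref{th:escape}. An underdamped mode has a finite rise time.
\end{IEEEproof}

\textbf{Remark 2.} Theorem~\ref{th:escape} uses carefully placed obstacles and the high speeds that the unsaturated model allows. It does not contradict boundedness in a fixed finite field. It shows that no bound can be uniform over such fields.

\subsection{A trap with two obstacles}
The next result applies even when attraction and avoidance are both heavily overdamped.

\begin{theorem}
\label{th:trap}
Let $4k_g\le k_d^2$, and let $k_\eta>0$, $D>2r_d$, $T_0>0$ and $\mu<r_m$ be arbitrary. There are a $D$-separated field of two obstacles and a number $k^*$ with the following property. For every $k_\zeta\ge k^*$ there is $T^*$ such that, if $T_{D_1}\ge T_0$ and $T_{D_2}\ge T^*$, the closed loop has a periodic solution that visits both security discs. This solution keeps a distance of at least $\mu$ from the obstacles. Its orbit exponentially attracts an open set of initial states, which includes states of rest.
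\end{theorem}
\begin{IEEEproof}
Shift coordinates so that the first obstacle is at $0$ and the target is at $(0,-R)$. Let $e=(0,1)$. The point $g=(r_g,0)$ is a virtual position of the first obstacle. Put $P_2=(r_g,-D)$. Since $r_g>r$, there is a small $\alpha>0$ such that $\mathbf n_1=(\cos\alpha,\sin\alpha)$ satisfies $\langle P_2,\mathbf n_1\rangle>r$. Then also $\langle g,\mathbf n_1\rangle>r$. Define
\[
P_1=r\mathbf n_1,\qquad d=\frac{P_1-P_2}{\|P_1-P_2\|},\qquad \mathbf n_2=\frac{d+e}{\|d+e\|},
\]
and place the second obstacle at $P_2-r\mathbf n_2$. A ray from $g$ in the direction $-e$ is reflected by the second circle at $P_2$, and then by the first circle at $P_1$. Both impacts are transversal. For large $R$, both lie on rear halves and off the dividing rays. The final direction has positive inner product with $\mathbf n_1$ and with $e$.

First replace repulsion by specular reflection, and release the UAV from rest at $g$. It moves straight towards the target. It reaches the second circle after a time $O(R^{-1/2})$, with a speed of order $R^{1/2}$. The subsequent avoidance force is bounded on bounded sets. As $R\to\infty$, the path therefore tends to the polygon $gP_2P_1$, and the travel time tends to zero. Fix $R$ so large that the field is $D$-separated, the strict conditions above persist, and the travel time is below $T_0$. Then no hold expires on the way.

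Next restore the repulsion. Consider a transversal entry with outer normal $\mathbf n$. In the time variable $s=k_\zeta t$, we have $d\dot\xi/ds=r\mathbf n+o(1)$ and $d\xi/ds=o(1)$ on bounded intervals as $k_\zeta\to\infty$. The exit state thus tends to the specularly reflected one, and the penetration tends to zero. For $k_\zeta\ge k^*$, the clearance exceeds $\mu$ and the UAV leaves the first disc in a state $(r\mathbf n,v)$ with
\begin{equation}
\mathbf n\in(0,\infty)^2,\qquad \langle g,\mathbf n\rangle>r,\qquad \langle v,\mathbf n\rangle>0,\qquad \langle v,e\rangle>0 .
\label{eq:exit}
\end{equation}
Fix such a $k_\zeta$. All crossings are transversal. The exit state is therefore a smooth function $\Phi$ of the initial state on a closed ball $\mathcal B$ around $z_g=(g,0)$. Choose $\mathcal B$ so small that these properties persist and that its positions lie in region 1. Neither $\Phi$ nor $\mathcal B$ depends on dwell-times that are at least $T_0$.

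By (S2), the UAV now holds the avoidance mode with center $g$, so that
\[
\xi(t)=r\mathbf n+(1-\psi(t))(g-r\mathbf n)+\phi(t)v .
\]
As $4k_g\le1$, we have $0<\psi<1$ and $\phi>0$ for $t>0$. By \eqref{eq:exit}, $\langle\xi,\mathbf n\rangle>r$ and $\langle\xi,e\rangle>0$. The UAV enters neither disc, and the hold runs to its end. The state is then
\[
\Pi(z)=z_g+e^{A_gT_{D_2}}(\Phi(z)-z_g),
\]
where $A_g$ is the Hurwitz matrix of the avoidance mode. For $T_{D_2}\ge T^*$, the map $\Pi$ is a contraction of $\mathcal B$ into itself. At this moment (S3) starts an attraction hold, and the cycle repeats. The fixed point of $\Pi$ gives the periodic solution, and its orbit attracts $\mathcal B$ exponentially.
\end{IEEEproof}

Along this orbit $m(t)\to\infty$. The dwell-time independent spacing $D_0$ of Theorem~\ref{th:bound} must therefore tend to infinity with $k_\zeta$. In particular, no spacing rule that involves only the radii, such as $r_m+r_d$ in \cite[Sec.~IV-E]{archila}, combines with long dwell-times to ensure convergence for all gains.

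\section{NUMERICAL CASE STUDIES}
We evaluate the conditions for the tuning of \cite[Sec.~V]{archila}, which is $k_\eta=3.77$, $k_g=1.90$, $k_\zeta=20$, $k_d=4.37$, $T_{D_1}=1.60\,\mathrm s$ and $T_{D_2}=6.25\,\mathrm s$. The numbers below come from the closed-form expressions; no simulation is involved.

\subsection{Scenario 1: the original gains}
Here $\kappa k_d^2\approx58.1$ and $k_d^2/4\approx4.77$, so $T_r(k_g)=\infty$. Theorem~\ref{th:bound} gives \eqref{eq:main} in sufficiently sparse fields for every choice of dwell-times. We do not claim that the spacing used in \cite{archila} reaches $D_0$. With the same $k_\eta$, $k_g$ and $k_d$, Theorem~\ref{th:trap} produces a trap at any given spacing once $k_\zeta$ and then $T_{D_2}$ are large enough.

\subsection{Scenario 2: a stronger avoidance force}
Raise $k_g$ to $5$ and keep the other values. The avoidance mode still has a damping ratio of about $0.98$. However, \eqref{eq:rise} gives $T_r\approx6.16\,\mathrm s<T_{D_2}$, so Theorem~\ref{th:escape} applies. Shortening $T_{D_2}$ to $6\,\mathrm s$ restores \eqref{eq:crit}, whereas no lengthening does. For $k_g=10$ the limit is $T_r\approx1.02\,\mathrm s$.

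\section{Conclusion}
For the unsaturated planar MAPOF law with overriding repulsion, we have found the tunings that keep all solutions bounded in sufficiently sparse obstacle fields, up to the cases of equality. The attraction gain must stay below $\kappa k_d^2$, and the dwell-times must stay below the rise time of the avoidance mode. No minimum dwell-time is needed for this purpose. When the avoidance mode is not underdamped and the repulsion is stiff, long dwell-times also fail to prevent a periodic trap between two distant obstacles.

The equality cases in \eqref{eq:crit} and the growth rate of $D_0$ with $k_\zeta$ remain open. Theorem~\ref{th:bound} shows that eventually at most one obstacle is involved, but it does not assert convergence or the absence of collisions. These questions, and the effect of input saturation, are left for future work.

\end{document}
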